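# The Token Cost of Sharpening: Limits on Amortizing Best-of-N

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharpening trains a language model to produce its own most likely response, so that the cost of best-of-$N$ sampling is paid once, during training. Existing guarantees assume that the model class contains a sharpened model. What does it take for an autoregressive model of bounded depth to be one?

Suppose responses have $H$ tokens from a vocabulary of size $V$, and the most likely response has probability at least $1/C$ and is at least twice as likely as any other. We give a student unlimited training, a hidden scratchpad, and $L$ rounds of $W$ parallel calls to the base model for every token it generates. When there are too many prompts to memorize, the worst-case scratchpad length needed for sharpening is
$$(\lfloor C\rfloor-1)\,(H-L\log_V W),$$
up to lower-order terms. We also determine the optimal accuracy for shorter scratchpads. An algorithm with no training attains these bounds, so in the worst case amortization saves nothing, and width enters only through its logarithm. A second lower bound applies to every base model, after a random relabeling of its tokens. Finally, we obtain the same leading term, with no oracle and no complexity assumption, for multi-layer softmax transformers that encode the documents in a prompt separately.

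## 1 Introduction

Huang et al. (2024) explain self-improvement in language models as *sharpening*: a base model $\pi_{\rm base}$ scores its own responses, and a student is trained to generate the best ones. When the score is log-likelihood, the target is the most likely response, or *mode*. If the mode has probability at least $1/C$, a condition called *coverage*, then best-of-$N$ sampling finds it with $N\approx C$. This generates about $CH$ tokens per prompt. A sharpened student should need only $H$.

Their sample complexity guarantees assume *realizability*, meaning that the student class contains the best-of-$N$ distribution or a tempered version of the base model. Their Remark 4.1 observes that serial computation, such as chain of thought, cannot be amortized. It sets sharpening apart because best-of-$N$ is a parallel computation. This suggests that a wide enough student could absorb it, and leads to our question.

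> **Can the parallel computation in best-of-$N$ sampling be amortized? If not, how many tokens must a sharpened model generate?**

### 1.1 Our Perspective: The Token Bottleneck

Consider a base model that guesses one of $C$ answers, checks it by a deterministic calculation of about $H$ tokens, and is certain of its last token only if the check succeeds. The mode begins with the correct answer. A sharpened model must therefore know the outcome of the checks before it starts to respond.

Give the student a scratchpad, and make it wide enough to advance all $C$ checks at once. A scratchpad of about $H$ tokens then supplies enough serial steps and enough total work. It nevertheless does not suffice. A transformer's top layer communicates with its bottom layer only through the tokens it emits. We prove that nearly every step of every check must pass through this channel, however the student encodes it.

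### 1.2 Contributions

**A framework for amortization (Section 3).** We separate four resources of a student: depth, width, trained weights and scratchpad length. We prove a lower bound on the last that holds for every training procedure.

**The exact tradeoff (Section 4.1).** A training-free algorithm matches this bound. The optimal accuracy starts at $1/\lfloor C\rfloor$ and rises by $1/\lfloor C\rfloor$ for each additional $H-L\log_VW$ scratchpad tokens.

**A bound for every base model (Section 4.2).** After a random relabeling of tokens, a reliable student must generate about one token for each prefix that is more likely than the mode. Best-first search comes close to this.

**Concrete architectures (Section 5).** We exhibit a two-layer transformer whose sharpening requires $(1-o(1))(C-1)H$ scratchpad tokens from any transformer of constant depth and subpolynomial width that encodes documents separately. We also show that sharpening a multi-layer linear softmax class can raise its feature dimension from $1$ to $2^{H/2-1}$.

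### 1.3 Related Work

The closest result is Proposition E.2 of Huang et al. (2024), which gives a linear softmax class that is not closed under sharpening. It keeps the student's features fixed and allows no scratchpad. Their Proposition E.1 and the results of Lin et al. (2021) rest on NP-hardness, which is no obstacle under coverage. Tomihari and Sato (2026) show that token-level approximations miss the tempered distribution because they lack information about suffixes. See Arnon et al. (2026) for other limits on autoregressive generation.

Scratchpads add serial power to transformers (Merrill and Sabharwal, 2024; Li et al., 2024), and Brown-Cohen et al. (2026) quantify the serial depth available between tokens. Chen et al. (2024) prove unconditional lower bounds for multi-layer transformers without a scratchpad. Lower bounds on scratchpad length are known for one layer (Peng et al., 2024), hard attention (Amiri et al., 2025) and constant bandwidth (Tomlinson et al., 2026). Our transformer bound allows many layers, soft attention, and bandwidth far larger than the scratchpad, and its leading constant is sharp. In exchange, it assumes separately encoded documents.

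Several of our tools have earlier sources.

- Fixing the scratchpad so that generation becomes parallel is the usual argument that logarithmically many tokens add no power (Li et al., 2024).
- Lemma A.1 is an encoding argument in the style of Gennaro and Trevisan (2000) and Alwen and Serbinenko (2015).
- We handle trained weights by salting (Coretti et al., 2018) and the multi-instance method (see Chung et al., 2020).
- The view of attention as communication follows Sanford et al. (2023). Lemma D.1 is a direct product bound for a form of pointer chasing (compare Nisan and Wigderson, 1993; Jain et al., 2012).

**Notation.** The vocabulary is $\mathcal V=\mathbb Z_V$ with $V\ge2$, and responses lie in $\mathcal V^H$. Prompts $x\in\mathcal X$ are drawn from $\mu$. For a string $s$, $\pi(s\mid x)$ is the probability that the response begins with $s$. We write $k=\lfloor C\rfloor$ throughout.

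## 2 Sharpening in a Scratchpad

We begin with two algorithms that use no training. Both write their intermediate work on a scratchpad, which is discarded once the response is complete.

### 2.1 Slot Search

Give each prefix $s$ a budget of $n(s)=\lfloor C\,\pi_{\rm base}(s\mid x)\rfloor$ *slots*, and note that $\sum_v n(sv)\le n(s)$. The empty prefix holds slots $1,\dots,k$. Each prefix passes $n(sv)$ of its slots to each child $sv$, in a fixed order. A slot that is left over continues with zeros. Slot $i$ thus traces a response $y^{(i)}$, and a response of probability at least $m/C$ is traced by at least $m$ slots. This resembles arithmetic sampling (Vilnis et al., 2023).

For $0\le j<k$, `SlotSearch`$(j)$ draws distinct slots $i_1,\dots,i_{j+1}$ uniformly at random and computes $y^{(i_1)},\dots,y^{(i_j)}$. If any of these has probability at least $1/C$, it returns the most likely one. Otherwise it returns $y^{(i_{j+1})}$ without checking it.

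### 2.2 Best-First Search

`BestFirst` is the classical exact method (see de la Higuera and Oncina, 2013). It keeps a list that initially holds the empty prefix. It repeatedly appends the most likely unlisted child of a listed prefix, recording it as a pointer to the parent followed by one token. It returns the first complete response that it appends.

## 3 A Computational Framework for Amortization

### 3.1 Maximum-Likelihood Sharpening

Let $y^\star(x)$ be the mode of $\pi_{\rm base}(\cdot\mid x)$. Let $\mathcal M(C)$ be the set of base models such that, for all $x$ in the support of $\mu$,
$$\pi_{\rm base}(y^\star(x)\mid x)\ge 1/C\quad\text{and}\quad \pi_{\rm base}(y^\star(x)\mid x)\ge2\,\pi_{\rm base}(y\mid x)\ \text{ for all }y\ne y^\star(x).$$
In the terms of Huang et al., these models have $C_{\rm cov}\le C$ and margin $1$. The *accuracy* of a model $\hat\pi$ is
$$\mathrm{acc}(\hat\pi)=\mathbb E_{x\sim\mu}\big[\hat\pi(y^\star(x)\mid x)\big].$$
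They call $\hat\pi$ *$(\epsilon,\delta)$-sharpened* if it gives the mode probability at least $1-\delta$ on a $1-\epsilon$ fraction of prompts. Such a model has accuracy at least $(1-\epsilon)(1-\delta)$.

### 3.2 Students

A *query* names any prompt and any string of fewer than $H$ tokens. It returns the base model's next-token distribution there.

**Definition 3.1 (Student).** A student of *depth* $L\ge1$ and *width* $W\ge1$ generates one token per *pass*.

- A pass receives the prompt, the tokens generated so far, $S$ bits of *weights*, and a random seed shared by all passes.
- It makes $L$ adaptive rounds of at most $W$ queries each, with unlimited computation between rounds, and emits a token.

The first $T$ tokens form the scratchpad, and the next $H$ form the response.

The student's program is fixed first. Its weights may then be chosen with complete knowledge of $\pi_{\rm base}$, so our lower bounds cover every training method and any amount of data. One round of $H$ queries evaluates the likelihood of a response, so the student can verify many responses in each pass.

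A key-value cache can be recomputed within each pass. This multiplies $W$ by the number of positions and leaves $L$ unchanged. Architectures that feed a hidden state back to the bottom layer are not covered.

### 3.3 Fundamental Limits

For $\eta\in(0,1)$, define
$$\Lambda_+=L\log_V\big((T+H)WHV\big)+3\log_V(kV)+\log_V(1/\eta).$$

**Theorem 3.1 (Lower bound for amortized sharpening).** *Let $C\ge2$, and let $\mu$ be uniform on a set of at least $2(S+1)LW(T+H)/\eta^2$ prompts. Suppose that an integer $j\ge0$ satisfies*
$$T\le(j+1)(H-\Lambda_+).$$
*Then for every student there is a base model in $\mathcal M(C)$ on which every choice of weights has*
$$\mathrm{acc}\le\frac{j+1}{k}+3\eta .$$

For example, taking $\eta=1/20$ shows that accuracy $2/3$ requires more than $\lfloor k/2\rfloor(H-\Lambda_+)$ scratchpad tokens. Whenever $\Lambda_+\le H/2$, this is the order of the total number of tokens that best-of-$N$ generates. At constant depth, that regime includes widths exponential in $H$.

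**Remark 3.1 (Realizability).** On the hard instances, best-of-$N$ has accuracy $1-(1-1/k)^N$. The tempered model $\pi^\star_\beta\propto\pi_{\rm base}^{1+1/\beta}$ has accuracy $1/(1+(k-1)2^{-1/\beta})$. Both exceed $1/k$ for every $N\ge2$ and $\beta>0$. For small $\eta$ and $H\ge\Lambda_+$, Assumptions 4.1 and 4.3 of Huang et al. therefore fail for students without a scratchpad, even at $C=2$.

**Remark 3.2 (Memorization).** Some condition on the number of prompts is necessary. With $S=|\mathcal X|\lceil\log_2k\rceil$ bits, a student can store a slot of the mode for every prompt, and it then needs no scratchpad.

## 4 Analysis of Scratchpad Algorithms

### 4.1 Analysis of Slot Search

For $W\ge k(H+V)$, define $\Lambda_-=L\lfloor\log_V(W/k-H)\rfloor$.

**Theorem 4.1 (Upper bound).** *For $0\le j<k$, `SlotSearch`$(j)$ can be implemented with depth $L$, width $W$, no weights, and $T=j\max\{0,H-\Lambda_-\}$. For every base model in $\mathcal M(C)$ and every prompt in the support of $\mu$, it returns the mode with probability at least $(j+1)/k$.*

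When $T\le kH$, both $\Lambda_-$ and $\Lambda_+$ are within $O(L\log_V(kHV/\eta))$ of $L\log_VW$. The two theorems therefore determine the optimal accuracy.

**Corollary 4.1 (Exact tradeoff).** *Fix $V$ and $C\ge2$, let $\mu$ be uniform, and let $H\to\infty$. Suppose that $W\ge k(H+V)$, $L\log H=o(H)$, $(S+1)LWH=o(|\mathcal X|)$, and*
$$T/H\to\xi<\infty,\qquad (L\log_VW)/H\to\lambda<1 .$$
*If $\xi/(1-\lambda)$ is not a positive integer, then*
$$\sup_{\rm students}\ \inf_{\pi_{\rm base}\in\mathcal M(C)}\ \max_{\rm weights}\ \mathrm{acc}\ \longrightarrow\ \min\left\{1,\ \frac{1+\lfloor \xi/(1-\lambda)\rfloor}{\lfloor C\rfloor}\right\}.$$

For $C<2$ there is one slot, which follows the greedy path, and no scratchpad is needed. This recovers Proposition 3.1 of Huang et al., that greedy decoding finds any mode of probability above $1/2$. Corollary 4.1 shows that the same threshold governs all students of bounded depth. Each time $C$ reaches another integer, exact sharpening costs one more hidden rollout.

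### 4.2 Analysis of Best-First Search

Theorem 3.1 concerns the worst case. We next give a bound that depends on the base model's own probabilities.

A *relabeling* $\sigma$ assigns a shift $\sigma_s\in\mathbb Z_V$ to every string $s$ of length less than $H$. It maps a string $y$ to the string $\sigma(y)$ with tokens $y_h+\sigma_{y_{1:h-1}}$. For an autoregressive distribution $\pi$, define $\pi^\sigma$ by
$$\pi^\sigma(v+\sigma_s\mid\sigma(s))=\pi(v\mid s).$$
This renames the tokens and preserves all probabilities. Let $E_>(\pi)$ count the prefixes that are more likely than the mode of $\pi$, and let $E_\ge(\pi)$ count those that are at least as likely.

We now let any pass end the run, in which case the last $H$ tokens are the response. Fix the weights, a prompt $x$, and the base model at all other prompts. Call the student *$\delta$-reliable at $x$* if it returns the mode with probability at least $1-\delta$ whenever $\pi_{\rm base}(\cdot\mid x)$ has a unique mode of probability at least $1/C$. If a deterministic training procedure yields a $(0,\delta)$-sharpened student for all such base models, then that student is $\delta$-reliable at every prompt that training never queried.

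**Theorem 4.2 (Instance-wise bounds).** *Let $\pi$ have a unique mode of probability at least $1/C$.*

1. *Suppose a student is $\delta$-reliable at $x$ and never generates more than $T_{\max}$ tokens in total. If $\pi_{\rm base}(\cdot\mid x)=\pi^\sigma$ for a uniformly random $\sigma$, then the expected number of tokens it generates is at least*
$$(1-2\delta)\,E_>(\pi)-k(L+3)\log_V(2kT_{\max}WHV).$$
2. *`BestFirst` is a $0$-reliable student of depth $1$ and width $kH+1$. On every $\pi^\sigma$, it generates at most $H+\big(1+\lceil\log_V(kH+1)\rceil\big)E_\ge(\pi)$ tokens.*

When $V>kH$, the leading terms differ by a factor of $2/(1-2\delta)$, apart from prefixes tied with the mode. A reliable student can therefore gain much over search only by exploiting regularities in the tokens that relabeling destroys.

## 5 Lower Bounds for Concrete Architectures

So far the base model has been an oracle, and the student has had fewer bits of weights than there are prompts. The results of this section need neither condition.

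### 5.1 Transformers

**Definition 5.1 (Document transformer).** The prompt is divided into documents, and each is encoded separately by an arbitrary function. A start token and the generated tokens pass through $L$ layers, attending causally to each other and to all documents. The feed-forward maps are arbitrary.

The transformer has *bandwidth* $B$ if, in each layer, each document affects each position only through a $B$-bit message. The message is a function of the document and of that position's input to the layer.

Separate encoding is used in retrieval and long-context systems (Izacard and Grave, 2021; Ratner et al., 2023). For softmax attention, a document's message is its contribution to the numerator and denominator of each head. If the heads have total dimension $m$, the summands are $p$-bit fixed-point numbers, and the prompt has length $n$, then $B=O(m(p+\log n))$.

**The base model.** Let $V=2$, $k=2^a\ge2$ and $H\ge a+2$. The prompt holds one bit $x_s$ for each binary string $s$ with $a\le|s|<H$, so $n=2^H-k$. Two bits lie in the same document if their indices have the same length and the same first $a$ symbols. The base model generates as follows.

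- Its first $a$ tokens are uniformly random, and select one of $k$ *branches*.
- At a prefix $s$ with $a\le|s|<H-1$, it emits $x_s$.
- At a prefix $s$ of length $H-1$, it emits $0$ if $x_s=1$, in which case we say that the branch *passes*. Otherwise it emits a fair coin.

This is a two-layer document transformer with hard attention and dimension $O(H)$. On prompts where exactly one branch passes, it lies in $\mathcal M(k)$.

**Theorem 5.1 (Transformers).** *There are an absolute constant $c_0$ and a distribution $\mu$ on such prompts for which the following holds. For $\eta\in(0,1)$, let*
$$\Lambda=(L+1)\big(\log_2B+c_0\log_2(kHL/\eta)\big).$$
*For $0\le j<k$, every $L$-layer document transformer with bandwidth $B$ and scratchpad length $T\le(j+1)(H-\Lambda)$ has accuracy at most $(j+1)/k+3\eta$. Conversely, a two-layer document transformer of dimension $O(kH)$ attains accuracy $(j+1)/k$ with $T\le jH$.*

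For constant $L$ and $B,k\le n^{o(1)}$, we can take $\eta=1/(4k)$ and still have $\Lambda=o(H)$. Exact sharpening then takes $(1\pm o(1))(k-1)H$ scratchpad tokens. This remains true when one attention step carries far more bits than the entire scratchpad. The base model is fixed and known, so the obstacle involves no learning.

### 5.2 Linear Softmax Models

A multi-layer linear softmax class has fixed features $\phi_h$ and consists of the models
$$\pi_\theta(y_h\mid x,y_{1:h-1})\propto\exp\langle\phi_h(x,y_{1:h}),\theta_h\rangle .$$
For $C<2$, scaling up $\theta$ sharpens the model. Just above $C=2$, exponentially many new features can be necessary.

**Proposition 5.1.** *For each $H\ge3$, there is a family of such models with common one-dimensional features, each having a unique mode of probability at least $\frac12(1-\frac1H)$ on every prompt, with the following property. Suppose a multi-layer linear softmax class contains, for each member of the family, a model that gives that member's mode probability above $1/2$ on every prompt. Then its feature dimension is at least $2^{H/2-1}$.*

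## 6 Conclusion

Coverage makes sharpening statistically feasible, but it does not make the sharpened model cheap to run. In the worst case, a student of bounded depth must still generate the rollouts that training was meant to remove. Empirical gains from amortization must therefore come from further structure. Two questions remain open.

- *Full attention.* Does a bound of order $CH$ hold when documents attend to each other? Our proof uses their conditional independence, which full attention destroys.
- *Positive conditions.* Which properties of a base model let a shallow student predict the likelihood of a continuation without generating it?

# Appendix: Proofs

## A Preliminaries

Fix the student's weights and seed, the prompt $x$, and the base model at all other prompts. Let the base model at $x$ be $\pi^\sigma$, where $\pi$ is fixed and $\sigma$ is a uniformly random relabeling. A pass *visits* a string $u$ if it queries, at $x$, a string that begins with $\sigma(u)$. For a set $U$ of strings, let $e(U)$ be the number of distinct proper prefixes of its elements.

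**Lemma A.1.** *For every $U$ and $t\ge1$, the probability that the run has at least $t$ passes and that every $u\in U$ is visited during the first $t$ is at most*
$$V^{\,t-e(U)}\,(tWHV)^{L|U|}.$$

**Proof.** Let $P$ be the set of proper prefixes of elements of $U$, and fix all shifts outside $P$. We show that, on the event in question, the shifts in $P$ can be decoded from a short record.

First record the $t$ tokens. Given these, the $t$ passes can be run side by side, as one computation with $L$ rounds of at most $tW$ queries each. For each round and each $u\in U$, record:

- the index of a query at $x$ in this round that has the longest common prefix with $\sigma(u)$;
- the length $d\in\{0,\dots,H-1\}$ of that common prefix;
- the token $\sigma(u)_{d+1}$, if $d<|u|$.

Entries that do not apply receive a default value. There are at most $V^t(tWHV)^{L|U|}$ records.

Suppose the decoder knows the answers in all earlier rounds, and hence the queries of the current round. The record reveals the first $\min\{d+1,|u|\}$ tokens of $\sigma(u)$. These determine the shifts at all proper prefixes of $u$ of length at most $d$.

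To answer a query $\sigma(s)$ at $x$, the decoder recovers $s$ token by token and then shifts $\pi(\cdot\mid s)$. This uses only the shifts at prefixes $s'$ of $s$, including $s$ itself. If $s'\notin P$, its shift was fixed. If $s'$ is a proper prefix of $u\in U$, then $\sigma(s')$ is a common prefix of the query and $\sigma(u)$. Hence $|s'|\le d$, and the shift is known. The decoder can thus answer every query in the round and continue.

If $u$ is visited, then $d=|u|$ in some round. On the event in question, the decoder therefore recovers all shifts in $P$. These have $V^{e(U)}$ equally likely values, which gives the bound. ∎

## B Proofs from Section 3

**Proof of Theorem 3.1.** Let $a=\lceil\log_Vk\rceil$, $D=H-a-1$ and $t=T+a$. The hypothesis gives $H\ge\Lambda_+\ge2a+1$, so $D\ge1$.

*Construction.* Fix distinct $w_1,\dots,w_k\in\mathcal V^a$, and let $u_m=w_m0^D$. The distribution $\pi_0$ emits a uniformly chosen $u_m$, followed by a uniform token from $\{0,1\}$. At prefixes of probability zero, its next token is uniform.

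For $1\le i\le k$, let $\pi_i$ agree with $\pi_0$, except that $u_i$ is always followed by $0$. The mode of $\pi_i$ has probability $1/k$, and every other response has probability at most $1/(2k)$. Independently for each prompt, draw $i$ and $\sigma$ uniformly and set $\pi_{\rm base}(\cdot\mid x)=\pi_i^\sigma$. The resulting base model always lies in $\mathcal M(C)$.

Say that a run *succeeds* if its response begins with $\sigma(w_i)$. This is necessary for returning the mode, and it is decided by the first $t$ passes.

*One prompt and fixed weights.* Fix the weights, the seed, $x$, and the base model at other prompts. Run $t$ passes on $\pi_0^\sigma$, and let $J$ be the set of $m$ for which $u_m$ is visited. For $i\notin J$, the first $t$ passes on $\pi_i^\sigma$ are identical to these. So at most $|J|+1$ values of $i$ lead to success.

Any set $U$ of $j+1$ of the strings $u_m$ has $e(U)\ge(j+1)D$. Lemma A.1 and a union bound give
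$$\Pr[|J|>j]\le k^{j+1}\,V^{\,t-(j+1)D}\,(tWHV)^{L(j+1)}\le\eta\,V^{\,T-(j+1)(H-\Lambda_+)}\le\eta .$$
The middle step uses $t\le T+H$ and $\log_Vk+2a+1\le3\log_V(kV)$. The success probability is therefore at most $(j+1)/k+\eta$.

*All weights at once.* Let $A(\theta)$ be the success probability with weights $\theta$, taken over the prompt and seed. It is a random variable that depends on the base model. Set $g=\lfloor S/\eta\rfloor+1$. Then $\mathbb E[A(\theta)^g]$ is the probability that $g$ runs all succeed, when they share a base model and have independent prompts and seeds.

Perform these runs in order, for $t$ passes each, revealing $(i,\sigma)$ at every prompt that a run receives or queries. At most $g(1+LWt)\le\eta|\mathcal X|$ prompts are revealed. The revealed data determine the outcomes so far, and the unrevealed data keep their prior law. The next prompt is unrevealed with probability at least $1-\eta$, and in that case the previous step applies. Hence
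$$\mathbb E[A(\theta)^g]\le p^g,\qquad\text{where } p=\frac{j+1}k+2\eta .$$

Summing over the $2^S$ choices of weights gives $\mathbb E[\max_\theta A(\theta)^g]\le2^Sp^g$. Some base model therefore has $A(\theta)\le2^\eta p$ for all $\theta$. Since $A(\theta)\le1$, we conclude that $A(\theta)\le2^{-\eta}A(\theta)+\eta\le p+\eta$. ∎

## C Proofs from Section 4

**Proof of Theorem 4.1.** *Accuracy.* The mode is traced by at least one slot, which settles the case $j=0$. Let $j\ge1$.

If the mode has probability below $2/C$, the margin implies that no other response has probability at least $1/C$. The algorithm then succeeds whenever a slot of the mode is among $i_1,\dots,i_{j+1}$, which has probability at least $(j+1)/k$.

Otherwise the mode has at least two slots, and the algorithm succeeds whenever one of them is among $i_1,\dots,i_j$. This has probability at least
$$1-\frac{(k-j)(k-j-1)}{k(k-1)}\ge\frac{j+1}k .$$

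*Implementation.* The seed supplies the slots. The next token of $y^{(i)}$ is determined by $i$ and the next-token distributions along the current prefix, so one round of at most $H$ queries computes it. The student writes the first $\max\{0,H-\Lambda_-\}$ tokens of each of $y^{(i_1)},\dots,y^{(i_j)}$.

Let $r=\lfloor\log_V(W/k-H)\rfloor\ge1$. Each response pass completes these $j$ strings internally. In the first round, it queries all prefixes of the written strings and of the response so far. In every round, it also queries all extensions of each current string by fewer than $r$ tokens, which advances that string by $r$ tokens.

After $L$ rounds, the pass knows the $j$ responses and their probabilities. It can then emit the next token of the selected response or of $y^{(i_{j+1})}$, as required. Each round has at most $j(H+V^r)+H\le W$ queries. ∎

**Proof of Corollary 4.1.** Fix $\eta$ and let $j=\lfloor\xi/(1-\lambda)\rfloor$. Both $\Lambda_-/H$ and $\Lambda_+/H$ tend to $\lambda$. For large $H$, the condition on the number of prompts holds and
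$$j(H-\Lambda_-)\le T\le(j+1)(H-\Lambda_+).$$
Apply Theorem 3.1 with $j$, and apply Theorem 4.1 with $\min\{j,k-1\}$, padding the scratchpad. Then let $\eta\to0$. ∎

**Proof of Theorem 4.2.** *Part 1.* Let $\mathcal T$ be the set of prefixes that are more likely than the mode $y^\star$ of $\pi$. Its elements have length less than $H$. An antichain in $\mathcal T$ describes disjoint events of probability above $1/C$, so it has at most $k$ elements. In particular, $|\mathcal T|\le kH$.

Fix $s\in\mathcal T$. Form $\pi'$ by moving all the mass of $s$ to one response $y'\ne y^\star$ that extends $s$. This changes next-token distributions only at strings that begin with $s$. It makes $y'$ the unique mode, with probability above $1/C$.

For the same seed, the runs on $\pi^\sigma$ and $(\pi')^\sigma$ coincide unless the first visits $s$. When they coincide, at least one is wrong. By reliability, $s$ is visited with probability at least $1-2\delta$. The number $X$ of visited elements of $\mathcal T$ thus satisfies $\mathbb EX\ge(1-2\delta)E_>(\pi)$.

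The visited elements of $\mathcal T$ are closed under taking prefixes. If $U$ is the set of maximal ones, then $X=e(U)+|U|\le e(U)+k$. Let $t$ be the number of tokens generated, and let $\ell_0=\log_V(2kT_{\max}WHV)\ge1$. Apply Lemma A.1 with a union bound over the values of $t$ and $U$. For all $z\ge0$,
$$\Pr[X-t\ge z]\le T_{\max}(kH+1)^k\,V^{k-z}\,(T_{\max}WHV)^{Lk}\le V^{\,k(L+1)\ell_0-z}.$$
Integrating gives $\mathbb E[X-t]\le k(L+1)\ell_0+1/\ln V\le k(L+3)\ell_0$.

*Part 2.* Until the mode is listed, some prefix of the mode is an unlisted child of a listed prefix. Every appended prefix is therefore at least as likely as the mode. It follows that the first complete response appended is the mode, and that at most $\min\{E_\ge(\pi),kH\}$ prefixes are appended. Each record takes $1+\lceil\log_V(kH+1)\rceil$ tokens. One round of queries to the listed prefixes determines the next record. ∎

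## D Proofs from Section 5

### D.1 Proof of Theorem 5.1

**The transformers.** Encode a binary string $s$ by $\mathrm{enc}(s)=\sum_h(2s_h-1)e_h\in\mathbb R^H$. The base model's first layer attends uniformly to the start token and the generated tokens, where token $h$ has value $(2y_h-1)e_h$. Up to a known scale, this yields the encoding of the current prefix $s$. The second layer attends to the prompt position $s'$ that maximizes $2\langle\mathrm{enc}(s),\mathrm{enc}(s')\rangle-|s'|$. When $|s|\ge a$ this is $s'=s$, so the layer fetches $x_s$.

For the converse, the student gathers all generated tokens in the same way, using dimension $O(kH)$, and fetches one prompt bit per pass. It copies the $H-a$ relevant bits of each of the first $j$ branches to the scratchpad. It then follows the branch that passed, or branch $j+1$ if none did. The passing branch is uniform under the distribution $\mu$ below, so the accuracy is $(j+1)/k$.

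**The prompt distribution.** Let $D=H-a-1$. Branch $i$ owns $D$ *chain documents*, which are tables $f_{i,h}:\{0,1\}^{h-1}\to\{0,1\}$. It also owns one *check document* $g_i:\{0,1\}^D\to\{0,1\}$. Its chain $c_i\in\{0,1\}^D$ is defined by $c_{i,h}=f_{i,h}(c_{i,1:h-1})$, and it passes if $b_i:=g_i(c_i)=1$.

Under $\nu$, all entries are independent, uniform in chain documents and Bernoulli$(1/k)$ in check documents. Then the $b_i$ are independent Bernoulli$(1/k)$ variables. Let $\mu$ be $\nu$ conditioned on $\sum_ib_i=1$. Probabilities below are under $\nu$. We may assume that $j\le k-2$ and $\eta<1/3$, since the bound is otherwise trivial.

**Fixing the tokens.** Fix the student's sampling randomness, and set $t=T+a\le kH$. For each $\tau\in\{0,1\}^t$, consider feeding $\tau$ to the transformer as its generated tokens. This gives an $L$-round protocol. In each round, every document sends $Bt$ bits, which depend only on that document and on messages from earlier rounds.

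The messages determine whether the student would emit each token of $\tau$ after the preceding ones. For each prompt, exactly one $\tau$ has this property. We call it the *true* $\tau$.

For fixed $\tau$, let $\mathcal F_\ell$ denote the messages of the first $\ell$ rounds. The prompts consistent with $\mathcal F_\ell$ form a product set. So given $\mathcal F_\ell$, the documents are independent, and each follows its prior conditioned on a set that shrinks as $\ell$ grows. Put
$$z=t+\log_2(8kHL/\eta),\qquad\Delta=L(Bt+z).$$
Call a document *typical at round $\ell$* if its set has prior probability at least $2^{-\Delta}$.

In any round, a document sends a message of conditional probability below $2^{-Bt-z}$ with probability at most $2^{-z}$. A union bound over $\tau$, documents and rounds gives
$$\Pr[\text{for some }\tau,\text{ some document is not typical at round }L]\le\eta/8.\tag{1}$$

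Relative entropy to a product measure is superadditive. For a typical document, therefore,
$$\sum_{\text{entries}}D_{\rm KL}(\text{conditional law of the entry}\,\|\,\text{its prior})\le\Delta.\tag{2}$$

**Chains remain hard to guess.** For fixed $\tau$, define
$$M_{i,\ell}=2^D\max_c\Pr[c_i=c\mid\mathcal F_\ell]\cdot\mathbb I\{\text{all chain documents of branch }i\text{ are typical at round }\ell\}.$$
The following lemma is proved in Appendix D.2.

**Lemma D.1.** *Let $K=243D^3\Delta$. For every set $J$ of branches, $\mathbb E\prod_{i\in J}M_{i,L}\le K^{L|J|}$.*

Call an entry $u$ of $g_i$ *exposed* if $\Pr[g_i(u)=1\mid\mathcal F_L]<(1-\eta)/k$. For Bernoulli parameters $p\le q$, we have $D_{\rm KL}(p\|q)\ge(q-p)^2/(2q)$. By (2), a typical check document has at most $2k\Delta/\eta^2$ exposed entries.

Say that branch $i$ is *reached* if $c_i$ is an exposed entry of $g_i$. Given $\mathcal F_L$, the exposed entries are fixed and the chains are independent. Lemma D.1 thus gives
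$$\Pr[\text{all documents are typical and all }i\in J\text{ are reached}]\le\Big(\frac{2k\Delta K^L}{\eta^22^D}\Big)^{|J|}.$$

Let $G$ be the event that, for the true $\tau$, all documents are typical at round $L$ and at most $j$ branches are reached. By (1) and a union bound over $\tau$ and $J$,
$$\Pr[G^c]\le\frac\eta8+2^{t}\Big(\frac{2k^2\Delta K^L}{\eta^22^D}\Big)^{j+1}\le\frac\eta8\Big(1+2^{\,T-(j+1)(H-\Lambda')}\Big),$$
where $\Lambda'=2a+1+\log_2(16k^2\Delta K^L/\eta^3)$. Since $\Delta\le B\,(kHL/\eta)^{O(1)}$, we have $\Lambda'\le\Lambda$ for a suitable absolute constant $c_0$. Hence $\Pr[G^c]\le\eta/4$.

**Unreached branches cause errors.** Let $Z$ consist of the true $\tau$ and its messages. The messages of a protocol determine whether its $\tau$ is true. Conditioning on a value of $Z$ is therefore the same as conditioning on those messages in the protocol for that fixed $\tau$.

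Let $c=(c_1,\dots,c_k)$. The pair $(Z,c)$ determines $G$, the reached branches, and the branch $\hat\imath$ with which the response begins. Given $(Z,c)$, the $b_i$ are independent, and each unreached branch passes with probability at least $(1-\eta)/k$. For such a branch,
$$\Pr[\text{only }i\text{ passes}\mid Z,c]\ge\frac{1-\eta}{k-1+\eta}\Pr[b=0\mid Z,c]\ge\frac{1-2\eta}{k-1}\Pr[b=0\mid Z,c].$$

On $G$, at least $k-j-1$ branches are unreached and differ from $\hat\imath$. Summing over them and taking expectations gives
$$\Pr\Big[\sum_ib_i=1,\ b_{\hat\imath}=0\Big]\ge(k-j-1)\,\frac{1-2\eta}{k-1}\Big(\Pr[b=0]-\frac\eta4\Big).$$
Finally, $\Pr[b=0]=(1-1/k)^k\ge1/4$ and $\Pr[\sum_ib_i=1]=\frac k{k-1}\Pr[b=0]$. The error probability under $\mu$ is therefore at least
$$\frac{k-j-1}k(1-2\eta)(1-\eta)\ge1-\frac{j+1}k-3\eta .$$
Averaging over the sampling randomness completes the proof. ∎

### D.2 Proof of Lemma D.1

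We have $M_{i,0}=1$, and the variables $M_{i,\ell+1}$ for different $i$ are independent given $\mathcal F_\ell$. It suffices to show that
$$\mathbb E[M_{i,\ell+1}\mid\mathcal F_\ell]\le KM_{i,\ell}.$$
Condition on $\mathcal F_\ell$. If a chain document of branch $i$ is already atypical, both sides are zero, so assume otherwise.

For a string $u$ of length $h$, define
$$\rho_\ell(u)=2\Pr[f_{i,h}(u_{1:h-1})=u_h\mid\mathcal F_\ell],\qquad R(u)=\frac{\rho_{\ell+1}(u)}{\rho_\ell(u)},$$
with $R(u)=1$ if $\rho_\ell(u)=0$. Then $\mathbb ER(u)=1$, and $R(u)$ depends only on the new message of $f_{i,h}$. These messages are independent across $h$. Also, $2^D\Pr[c_i=c\mid\mathcal F_\ell]=\prod_h\rho_\ell(c_{1:h})$. Writing $I_h$ for the indicator that $f_{i,h}$ is typical at round $\ell+1$, we obtain
$$M_{i,\ell+1}\le M_{i,\ell}\cdot Y,\qquad Y=\Big(\prod_hI_h\Big)\max_c\prod_hR(c_{1:h}).$$

Let $\mathcal B_h$ be the set of strings $u$ of length $h$ with $|\rho_\ell(u)-1|>1/(2D)$. Let $\mathcal B'_h$ be the set of remaining strings of length $h$ with $|\rho_{\ell+1}(u)-1|>1/(2D)$. Each table entry corresponds to two strings, so (2) and Pinsker's inequality give
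$$|\mathcal B_h|\le16D^2\Delta,\qquad I_h\,|\mathcal B'_h|\le16D^2\Delta .$$
On $\mathcal B_h'$ we have $R\le4$. Outside $\mathcal B_h\cup\mathcal B_h'$ we have $R\le\frac{2D+1}{2D-1}$, and the $D$-th power of this bound is at most $3$.

For each $c$, consider the largest $h$ with $c_{1:h}\in\mathcal B_h\cup\mathcal B_h'$, if there is one. The factors after that position have product at most $3$. Therefore
$$Y\le3\Big(1+\sum_{h=1}^D\ \sum_{u\in\mathcal B_h\cup\mathcal B'_h}I_h\,R(u)\prod_{h'<h}R(u_{1:h'})\Big).$$

For fixed $u$, the last product has mean one. It is independent of the message of $f_{i,h}$, which determines $I_h$, $\mathcal B_h'$ and $R(u)$. The set $\mathcal B_h$ is fixed given $\mathcal F_\ell$. Taking expectations,
$$\mathbb EY\le3\Big(1+\sum_{h=1}^D\big(|\mathcal B_h|+4\,\mathbb E[I_h|\mathcal B_h'|]\big)\Big)\le3(1+80D^3\Delta)\le K.\qquad∎$$

### D.3 Proof of Proposition 5.1

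Write the two tokens as $\pm1$, and let prompts be subsets $x\subseteq\{2,\dots,H-1\}$. Define
$$\phi_1=0,\qquad\phi_h=y_h\ \ (1<h<H),\qquad\phi_H=y_H\cdot\mathbb I\Big\{y_1=\prod_{h\in x}y_h\Big\}.$$
For each choice of signs $z_2,\dots,z_{H-1}$, take $\theta_1=0$, $\theta_h=z_h\ln H$ for $1<h<H$, and $\theta_H=\ln H$.

The first token is uniform. Every later token has conditional probability at most $q=1/(1+H^{-2})$. All of them attain $q$ exactly when $y_h=z_h$ for $1<h<H$, $y_H=1$, and $y_1=\prod_{h\in x}z_h$. This response is the unique mode, and its probability is $q^{H-1}/2\ge\frac12(1-\frac1H)$.

Now suppose that features $\psi$ and parameters $w(z)$ give the mode probability above $1/2$. Then its first token has probability above $1/2$, so
$$\operatorname{sign}\big\langle\psi_1(x,+1)-\psi_1(x,-1),\,w_1(z)\big\rangle=\prod_{h\in x}z_h\quad\text{for all }x,z.$$
The right-hand side is a Hadamard matrix of order $2^{H-2}$. By Forster (2002), every real matrix with the sign pattern of a Hadamard matrix of order $n$ has rank at least $\sqrt n$. The dimension of $\psi_1$ is therefore at least $2^{H/2-1}$. ∎
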